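\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[paper=a4paper,left=25mm,right=25mm,top=30mm,bottom=30mm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\LARGE Tracing locally Pareto optimal points\\ by Runge-Kutta steps of arbitrary length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Locally Pareto optimal points of a smooth bi-criteria problem can be traced by integrating an ordinary differential equation in the parameter of the weighted sum. We ask when the error of a Runge-Kutta step for this equation is controlled by the distance that the solution travels, however much the parameter changes. A method has \emph{displacement order} $q$ if its local error is bounded by a multiple of the $(q+1)$st power of this distance. We show that displacement order one is equivalent to exactness on strictly convex quadratic problems, and we characterize it in terms of the Butcher tableau. The classical fourth order method turns out to be exact on these problems for every step length. We then prove that no method with nonnegative weights, explicit or implicit, has displacement order two. Our main result is that negative weights remove this barrier completely: for every $q$ there is an explicit method with $O(q^4)$ stages that has displacement order $q$, for steps of any length and with constants independent of the dimension.
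\end{abstract}

\section{Introduction}
The nondegenerate local minimizers of the weighted sums $J_\lambda=(1-\lambda)J_0+\lambda J_1$ of two objectives lie on curves that solve an ordinary differential equation (ODE) in $\lambda$. Bolten, Doganay, Gottschalk and Klamroth \cite{BDGK} compute these curves with explicit Runge-Kutta methods and no corrector steps. They bound the error by a power of the step length $h$, test the approach on convex quadratic objectives, and observe in a shape optimization problem that long steps work well. However, $h$ says little about the difficulty of a step. If the objectives are only mildly in conflict, then $\lambda$ can run from $0$ to $1$ while the solution stays in a small region in which both are almost quadratic. This raises the following question: \emph{Can a Runge-Kutta method be accurate to high order in the displacement of the solution, even if the step in $\lambda$ is long?} Classical order theory does not answer it. Already for quadratic objectives, infinitely many terms of the expansion in $h$ are linear in the displacement, and one finite tableau has to reproduce all of them.

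Continuation methods are treated in \cite{AG,Hil}, and Runge-Kutta predictors in \cite{BHS}. With Newton correctors, as in \cite{BDK}, error bounds in terms of the displacement are standard. Correctors use the gradient $\nabla J_\lambda$, which cannot be recovered from the right hand side of the ODE. For plain integration, the closest result known to us is due to Liu and Grigas \cite[Lemma~3.6]{LG}. For a related ODE they evaluate the Euler step at the new parameter value and bound the growth of the residual by the square of the step in $x$. In our terminology this is displacement order one. We are not aware of an earlier method of higher displacement order, or of an obstruction to one. The question is connected with the conservation of invariants: Runge-Kutta methods that conserve quadratic invariants were identified by Cooper \cite{Coo}, and none conserves all cubic ones \cite{CIZ}. It also resembles the theory of stiff order conditions \cite{HO,KSSZ}, where a linear part of the equation is not assumed to be small. Order barriers caused by sign conditions are known in other settings, see \cite{BC,She}.

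Section~\ref{sec:order} defines the displacement order and reduces it to an algebraic identity. In Section~\ref{subsec:one} we characterize the methods of displacement order one (Theorem~\ref{thm:one}), and in Section~\ref{subsec:barrier} we prove that nonnegative weights allow nothing more (Theorem~\ref{thm:barrier}). Section~\ref{sec:high} contains the main result, the construction of explicit methods of every displacement order (Theorem~\ref{thm:main}), followed by a global error estimate. In Section~\ref{sec:examples} we show that the quadratic experiment of \cite{BDGK} is free of discretization error, and we give a method of displacement order two with four stages.

\section{Displacement order for Pareto tracing}\label{sec:order}

\subsection{Some notation for the tracing ODE and its discretization}
Let $J_0,J_1$ be defined on an open subset of $\R^n$. The tracing ODE of \cite{BDGK} is
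\begin{equation}\label{eq:ode}
\dot x(\lambda)=f(\lambda,x(\lambda)),\qquad f(\lambda,x)=\bigl(\nabla^2J_\lambda(x)\bigr)^{-1}\bigl(\nabla J_0(x)-\nabla J_1(x)\bigr).
\end{equation}
By the chain rule, its solution with $x(\lambda_0)=x_0$ satisfies
\begin{equation}\label{eq:conserved}
\nabla J_\lambda(x(\lambda))=\nabla J_{\lambda_0}(x_0).
\end{equation}
We allow arbitrary initial values. This is no more general than requiring $\nabla J_{\lambda_0}(x_0)=0$, because adding the same linear function to both objectives leaves $f$ unchanged.

An $s$-stage Runge-Kutta method with matrix $A=(a_{ij})$, weights $b_i$ and nodes $c_i$ approximates $x(\lambda_0+h)$ by
\[
x^+=x_0+h\sum_{i=1}^sb_ik_i,\qquad k_i=f\Bigl(\lambda_0+c_ih,\;x_0+h\sum_{j=1}^sa_{ij}k_j\Bigr).
\]
It is explicit if $A$ is strictly lower triangular. We impose the \emph{row sum condition} $c_i=\sum_ja_{ij}$ only where we say so. Throughout, $\one=(1,\dots,1)^\top\in\R^s$ and
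\[
\theta_i=1-c_i,\qquad\Theta=\operatorname{diag}(\theta_1,\dots,\theta_s),\qquad N=\Theta-A.
\]

Let $q\geq1$ be an integer, $\kappa\geq1$ and $\lambda_0,\lambda_0+h\in[0,1]$. We call a step \emph{$(q,\kappa)$-regular} if
\begin{itemize}
\item $J_0,J_1$ are of class $C^{q+2}$ on the ball of radius $1/\kappa$ around $x_0$, and their derivatives of orders $2,\dots,q+2$ have operator norm at most $\kappa$ there;
\item $\nabla^2J_\lambda(x_0)\succeq\kappa^{-1}I$ for all $\lambda$ between $\lambda_0$ and $\lambda_0+h$.
\end{itemize}
We measure the size of a step by
\[
\delta=|h|\,\|\nabla J_0(x_0)-\nabla J_1(x_0)\|.
\]
As we shall see in Section~\ref{subsec:models}, for regular steps with small $\delta$ the solution exists up to $\lambda_0+h$, and the displacement $\|x(\lambda_0+h)-x_0\|$ lies between $\delta/(2\kappa)$ and $2\kappa\delta$.

\begin{definition}[Displacement order]
A Runge-Kutta method has \emph{displacement order} $q$ if for every $\kappa\geq 1$ there are $C,\delta_0,h_0>0$ such that, in every dimension $n$, all $(q,\kappa)$-regular steps with $\delta\leq\delta_0$ and $|h|\leq h_0$ satisfy
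\begin{equation}\label{eq:def}
\|x^+-x(\lambda_0+h)\|\leq C\delta^{q+1}.
\end{equation}
It has this order \emph{unconditionally} if one can always take $h_0=1$.
\end{definition}

The bound $h_0$ is included so that the stage equations of implicit methods can be solved by contraction, and we always mean this solution. Classical order $q$ gives a local error $O(|h|^{q+1})$. The estimate \eqref{eq:def} gains the factor $\|\nabla J_0(x_0)-\nabla J_1(x_0)\|^{q+1}$.

\subsection{Reduction to polynomial models}\label{subsec:models}
Consider a regular step and put $H=\nabla^2J_{\lambda_0+h}(x_0)$. We substitute $x=x_0+\eps v$ with $\eps>0$, and $\lambda=\lambda_0+(1-t)h$. Thus $t$ is the remaining fraction of the step and runs from $1$ to $0$. Let
\[
F(v)=\frac1\eps H^{-1}\bigl(\nabla J_{\lambda_0+h}(x)-\nabla J_{\lambda_0+h}(x_0)\bigr),\qquad
D(v)=\frac h\eps H^{-1}\bigl(\nabla J_1(x)-\nabla J_0(x)\bigr),
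\]
and $u=-D(0)$, $M=D'(0)$. Then $\|M\|\leq2\kappa^2|h|$ and $\|(I-tM)^{-1}\|\leq\kappa^2$ for $t\in[0,1]$. The choice $\eps=\delta$ gives $\kappa^{-1}\leq\|u\|\leq\kappa$; the case $\delta=0$ is trivial. The ODE becomes
\begin{equation}\label{eq:g}
\frac{dv}{dt}=-g_t(v),\qquad g_t(v)=-\bigl(F'(v)-tD'(v)\bigr)^{-1}D(v),
\end{equation}
and it conserves $F(v)-tD(v)$. Hence its solution with $v(1)=0$ ends at a point $v^*$ with $F(v^*)=u$. After multiplying the stages by $h/\eps$, the Runge-Kutta step reads
\begin{equation}\label{eq:stages}
\bigl(F'(y_i)-\theta_iD'(y_i)\bigr)k_i=-D(y_i),\qquad y_i=\sum_ja_{ij}k_j,\qquad v^+=\sum_ib_ik_i.
\end{equation}
By Taylor's theorem, $F$ and $D$ agree up to $O(\eps^q)$, in $C^1$ on bounded sets, with maps of the form
\begin{equation}\label{eq:model}
F(v)=v+\sum_{j=2}^q\eps^{j-1}F_j[v,\dots,v],\qquad D(v)=-u+Mv+\sum_{j=2}^q\eps^{j-1}D_j[v,\dots,v],
\end{equation}
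where $F_j,D_j$ are symmetric $j$-linear maps with values in $\R^n$.

We now regard $\eps$ as an indeterminate with $\eps^q=0$. A \emph{model of depth $q$} is any pair \eqref{eq:model}, acting on the space $V=\R^n[\eps]/(\eps^q)$. The map $F$ is a bijection of $V$, since it can be inverted one power of $\eps$ at a time. Modulo $\eps$, the stage equations \eqref{eq:stages} are the linear system
\begin{equation}\label{eq:linear}
(I-N\otimes M)k=\one\otimes u.
\end{equation}
We call the model \emph{admissible} for the method if $I-N\otimes M$ is invertible. In this case \eqref{eq:stages} has a unique solution in $V^s$, again found one power of $\eps$ at a time, and it depends rationally on the data. The method \emph{solves} the model if $F(v^+)=u$. Finally, a \emph{gradient model} is a model of the form
\[
F(v)=\eps^{-1}H^{-1}\nabla\phi(\eps v),\qquad D(v)=-u+\eps^{-1}H^{-1}\nabla\psi(\eps v),
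\]
where the polynomials $\phi,\psi$ have only terms of degrees $2,\dots,q+1$ and $H=\nabla^2\phi(0)$ is invertible.

\begin{lemma}\label{lem:model}
Let a Runge-Kutta method and $q\geq1$ be given.
\begin{itemize}
\item[(i)] Suppose that the method solves every admissible model of depth $q$ for which $I-tM$ is invertible for all $t\in[0,1]$. Then it has displacement order $q$. If it is explicit with nodes in $[0,1]$, it has this order unconditionally.
\item[(ii)] If the method has displacement order $q$, it solves every admissible gradient model of depth~$q$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider a regular step. All constants below depend only on the method, $q$, $\kappa$ and a bound for $\|u\|$. The matrix $I-N\otimes M$ has a bounded inverse if $|h|$ is small. For an explicit method with nodes in $[0,1]$ this holds for every $h$, because the matrix is block triangular with diagonal blocks $I-\theta_iM$.

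On bounded sets, the equation $F(v)-tD(v)=u$ of the true step is an $O(\eps)$ perturbation in $C^1$ of $(I-tM)v=(1-t)u$. For small $\eps$ it therefore has a locally unique solution, differentiable in $t\in[0,1]$. This is the trajectory of \eqref{eq:g}, and $v^*=u+O(\eps)$, which gives the bounds for the displacement stated above. In the same way \eqref{eq:stages} is an $O(\eps)$ perturbation of \eqref{eq:linear}.

The solutions of the model equations, read as polynomials of degree less than $q$ in $\eps$, have bounded coefficients and satisfy the true equations up to $O(\eps^q)$. Hence they differ from the true solutions by $O(\eps^q)$. With $v^+$ and $v^*=F^{-1}(u)$ computed in the model, we obtain
\begin{equation}\label{eq:transfer}
x^+-x(\lambda_0+h)=\eps\,(v^+-v^*)+O(\eps^{q+1}).
\end{equation}

(i) Take $\eps=\delta$ in \eqref{eq:transfer}.

(ii) Assume first that $H\succ0$. Consider the step with
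\[
J_1=\phi,\qquad J_0(x)=\phi(x)-\psi(x)+\frac\eps h\,u^\top Hx,\qquad x_0=0,\qquad\lambda_0=1-h.
\]
For small $h>0$ it is regular with a constant $\kappa$ independent of $h$ and $\eps$. We have $\delta=\eps\|Hu\|$, and its model is the gradient model with data $(\phi,h\psi,u)$. Comparing \eqref{eq:def} with \eqref{eq:transfer} as $\eps\to0$ shows that $v^+=v^*$ in this model. This identity is rational in $h$, so it also holds for $h=1$ if that model is admissible. It is rational in $(\phi,\psi,u)$ as well, so it extends from the open set where $H\succ0$ to all admissible gradient models.
\end{proof}

The displacement order refines the classical order, although it refers only to the special equations \eqref{eq:ode}.

\begin{proposition}\label{prop:classical}
A method of displacement order $q$ has classical order at least $q$ on all smooth autonomous ODEs. In particular, no single method has every displacement order.
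\end{proposition}

\begin{proof}
Let $a$ be a smooth vector field on $\R^n$ with $a(0)\neq0$. By the flow box theorem there is a local diffeomorphism $G$ with $G(0)=0$, $G'(0)=I$ and $G'(x)a(x)=a(0)$. On $\R^n\times\R^n$ let $\phi(x,y)$ be the Taylor polynomial of degree $q+1$ of $y^\top G(x)$, and put $\psi=0$, $u=(a(0),0)$. This gradient model is admissible because $M=0$, and $F(v,0)=(\eps^{-1}G(\eps v),0)$ modulo $\eps^q$. Thus $g_t(v,0)=(a(\eps v),0)$. Up to $O(\eps^{q+1})$, the first components of $\eps v^+$ and $\eps v^*$ are the numerical and the exact step of length $\eps$ for $\dot x=a(x)$, $x(0)=0$. They agree by Lemma~\ref{lem:model}(ii).
\end{proof}

\section{Exactness and an order barrier}

\subsection{Displacement order one and convex quadratic objectives}\label{subsec:one}
For quadratic objectives a step coincides with its model of depth one. This leads to the following dichotomy.

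\begin{theorem}\label{thm:one}
For a Runge-Kutta method the following statements are equivalent.
\begin{itemize}
\item[(i)] The method has displacement order one.
\item[(ii)] $b^\top\one=1$ and $b^\top N^j\one=0$ for $j=1,\dots,s$.
\item[(iii)] For all strictly convex quadratic $J_0,J_1$, all $x_0$ and all $\lambda_0,\lambda_0+h\in[0,1]$ we have $x^+=x(\lambda_0+h)$, provided that the stage equations are uniquely solvable.
\end{itemize}
The proviso always holds for explicit methods with nodes in $[0,1]$. If the statements fail, there is a constant $c>0$ with the following property. For every $h\in(0,1]$ there are strictly convex quadratics $J_0,J_1$ on $\R$, with minimizers $0$ and $1$, for which the step from $(\lambda_0,x_0)=(0,0)$ has error at least $c$.
\end{theorem}

\begin{proof}
By \eqref{eq:linear}, in depth one we have $v^*=u$ and $v^+=R(M)u$, where
\[
R(M)=(b^\top\otimes I)(I-N\otimes M)^{-1}(\one\otimes I).
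\]
This function is rational in $M$ and equals $\sum_{j\geq0}(b^\top N^j\one)M^j$ for small $M$. If (ii) holds, then $b^\top N^j\one=0$ for all $j\geq1$ by the Cayley--Hamilton theorem, so $R(M)=I$ wherever it is defined. This gives (iii) and, by Lemma~\ref{lem:model}(i), also (i).

If (ii) fails, the scalar function $R(z)$ is not identically $1$, and (i) fails by Lemma~\ref{lem:model}(ii). Fix $z\in(0,1)$ such that $I-zN$ and $I-z\Theta$ are invertible and $R(z)\neq1$. Given $h$, let
\[
J_0(x)=\tfrac12x^2,\qquad J_1(x)=\tfrac12\Bigl(1+\frac{z}{h(1-z)}\Bigr)(x-1)^2.
\]
Then $M=z$, $x(h)=z+h(1-z)$ and $x^+=R(z)x(h)$. The error is at least $c=z|R(z)-1|$, and (iii) fails.
\end{proof}

Thus a method that converges uniformly in the condition number on convex quadratic problems makes no error on them at all. Such methods are surprisingly common.

\begin{corollary}\label{cor:rk4}
The statements of Theorem~\ref{thm:one} hold if $b^\top\one=1$ and
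\begin{equation}\label{eq:D1}
\sum_ib_ia_{ij}=b_j(1-c_j),\qquad j=1,\dots,s.
\end{equation}
In particular, the classical fourth order method (RK4) traces strictly convex quadratic problems exactly for every step length.
\end{corollary}

\begin{proof}
Condition \eqref{eq:D1} says that $b^\top N=0$. For RK4 both sides equal $\frac16,\frac16,\frac16,0$ for $j=1,2,3,4$.
\end{proof}

\begin{remark}
(i) Condition \eqref{eq:D1} is Butcher's simplifying assumption $D(1)$ \cite{But}. It also holds for the explicit trapezoidal rule, for the Gauss methods, and for the Euler step with $c_1=1$, which corresponds to the scheme of \cite{LG}. Condition (ii) of Theorem~\ref{thm:one} weakens it to orthogonality to a Krylov space, much as weak stage order \cite{KSSZ} weakens stage order.

(ii) No classical order implies displacement order one. For an explicit method without a node equal to $1$, the matrix $N$ is invertible. Then $\one$ is a linear combination of $N\one,\dots,N^s\one$, and condition (ii) of Theorem~\ref{thm:one} fails. Extrapolation of the explicit Euler method gives such methods of every classical order.
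\end{remark}

\subsection{Methods with nonnegative weights}\label{subsec:barrier}
The next result applies to RK4 and to the Gauss, Radau and Lobatto methods with any number of stages.

\begin{theorem}\label{thm:barrier}
No Runge-Kutta method with $b_1,\dots,b_s\geq0$, explicit or implicit, has displacement order two.
\end{theorem}

\begin{proof}
Suppose that such a method exists. Write $\langle k,l\rangle=\sum_ib_ik_il_i$ for $k,l\in\R^s$. Let $\mathcal K$ be the span of the vectors $N^j\one$, $j\geq0$. It is also the span of the vectors $(I-zN)^{-1}\one$ with $z$ near $0$.

We apply Lemma~\ref{lem:model}(ii) to the gradient model on $\R^3$ with
\[
\phi(v)=\tfrac12\|v\|^2+\gamma v_1v_2v_3,\qquad\psi(v)=\tfrac12(zv_1^2+z'v_2^2)+\eta v_1v_2v_3,\qquad u=(1,1,0)^\top,
\]
where $z,z'$ are small and $\gamma,\eta$ are arbitrary. Put $k=(I-zN)^{-1}\one$ and $l=(I-z'N)^{-1}\one$. Modulo $\eps$, the $i$th stage is $(k_i,l_i,0)^\top$. By \eqref{eq:stages} its third component is $\eps r_i$, where
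\[
r_i+(\gamma-\theta_i\eta)\bigl((Ak)_il_i+k_i(Al)_i\bigr)=-\eta\,(Ak)_i(Al)_i.
\]
The equation $F(v^+)=u$ gives $\langle k,\one\rangle=\langle l,\one\rangle=1$ and $b^\top r=-\gamma$. We compare the coefficients of $\gamma$ and of $\eta$ and use $N=\Theta-A$. This yields
\begin{align}
\langle Ak,l\rangle+\langle k,Al\rangle&=\langle k,\one\rangle\langle l,\one\rangle,\label{eq:b1}\\
\langle Nk,Nl\rangle&=\langle\Theta k,\Theta l\rangle.\label{eq:b2}
\end{align}
By bilinearity both identities hold for all $k,l\in\mathcal K$. (The first is the condition of Cooper \cite{Coo}, restricted to $\mathcal K$.) Expanding $\langle(I-zN)^{-1}\one,\one\rangle=1$ in $z$, we also find
\begin{equation}\label{eq:b3}
\langle\one,\one\rangle=1,\qquad\langle Nk,\one\rangle=0\quad\text{for all }k\in\mathcal K.
\end{equation}

Let $\mathcal Z$ be the space of vectors that vanish at all indices with $b_i>0$. It is invariant under $\Theta$ and orthogonal to $\R^s$. Since the weights are nonnegative, $\langle k,k\rangle=0$ holds only for $k\in\mathcal Z$. By \eqref{eq:b2}, $N$ therefore maps $\mathcal K\cap\mathcal Z$ into itself and induces a map of $\mathcal K/(\mathcal K\cap\mathcal Z)$. By \eqref{eq:b3} this map is not surjective, so it is not injective. Hence there is $k\in\mathcal K\setminus\mathcal Z$ with $Nk\in\mathcal Z$.

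For this $k$, \eqref{eq:b2} gives $\Theta k\in\mathcal Z$, and so $Ak=\Theta k-Nk\in\mathcal Z$. Now \eqref{eq:b1} with $l=k$ shows that $\langle k,\one\rangle=0$. For arbitrary $l\in\mathcal K$ it then shows that $\langle k,Al\rangle=0$, and consequently
\[
\langle k,Nl\rangle=\langle\Theta k,l\rangle-\langle k,Al\rangle=0.
\]
Thus $k$ is orthogonal to $\R\one+N\mathcal K=\mathcal K$. In particular $\langle k,k\rangle=0$, which contradicts $k\notin\mathcal Z$.
\end{proof}

\section{Explicit methods of arbitrary displacement order}\label{sec:high}
We now show that there is no barrier once negative weights are permitted.

\begin{theorem}\label{thm:main}
For every $q\geq1$ there is an explicit Runge-Kutta method with $O(q^4)$ stages that has displacement order $q$ unconditionally. Its coefficients are rational, its nodes lie in $[0,1]$, and it satisfies the row sum condition.
\end{theorem}

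The idea is to keep the end of the step fixed and to vary its length $\sigma$. In a model, the exact result is then a polynomial in $\sigma$, so a long step is determined by finitely many Taylor coefficients at $\sigma=0$. A collocation method reproduces these coefficients. We cannot extract them from finitely many values of its stages, since the stages are rational functions of $\sigma$ with unknown poles. We therefore alter the stages in the high powers of $\sigma$ so that the poles cancel, and then use interpolation.

Fix a model of depth $q$ such that $I-tM$ is invertible for $t\in[0,1]$. Then $g_t:V\to V$ is defined by \eqref{eq:g} for these $t$, and it is smooth in $(t,v)$ when $V$ is viewed as a real vector space. An explicit method is a finite sequence of evaluations of maps $g_t$ at linear combinations of earlier values, followed by one last linear combination. The numbers $t$ and all coefficients must be independent of the model. We call the sum of the coefficients of a combination its \emph{mass}. The row sum condition says that $g_t$ is evaluated only at combinations of mass $1-t$. For a polynomial in $\sigma$ whose coefficients are combinations, the mass is taken coefficientwise.

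The first two stages are $e=g_1(0)$ and $g_0(e)$. For a combination $v$ of mass $0$, one further evaluation gives the combination
\[
\widetilde M(v)=g_0(e)-g_0(e+v),
\]
again of mass $0$. Since $g_0(v)$ equals $u-Mv$ plus $\eps$ times a polynomial in $v$, we have
\begin{equation}\label{eq:Mtilde}
\widetilde M(v)\equiv Mv\pmod{\eps^{r+1}}\qquad\text{for }v\in\eps^rV.
\end{equation}
Put $p=2q$ and $E(\sigma)=(1-\sigma)e$. Define $X(\sigma)\in V$ by
\begin{equation}\label{eq:X}
F(X(\sigma))=F(E(\sigma))-\sigma D(E(\sigma)).
\end{equation}
This is the value at $t=0$ of the solution of \eqref{eq:g} with $v(\sigma)=E(\sigma)$. Our target is $X(1)=F^{-1}(u)$.

\begin{lemma}\label{lem:poly}
$X$ is a polynomial in $\sigma$ of degree at most $p$.
\end{lemma}

\begin{proof}
We show by induction on $r\leq q-1$ that the coefficient of $\eps^r$ in $X$ is a polynomial of degree at most $2r+2$. On the right hand side of \eqref{eq:X}, the coefficient of $\eps^r$ has degree at most $r+2$. In $\eps^{j-1}F_j[X,\dots,X]$ with $j\geq2$, it involves coefficients of $X$ with indices $r_1+\dots+r_j=r-j+1$. Its degree is therefore at most $\sum_{l=1}^j(2r_l+2)=2r+2$.
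\end{proof}

Choose distinct rational numbers $\vartheta_1,\dots,\vartheta_p\in[0,1]$. The collocation method with nodes $1-\vartheta_i$ is a Runge-Kutta method of classical order at least $p$. Its coefficients $\alpha_{ij}$ and weights $\beta_i$ are rational, and $\sum_j\alpha_{ij}=1-\vartheta_i$; see \cite[Section~II.7]{HNW}. To express its stage equations without inverses, we use the residual
\begin{equation}\label{eq:W}
W(t,y,k)=-D(y)-\bigl(F'(y)-tD'(y)\bigr)k=\bigl(F'(y)-tD'(y)\bigr)\bigl(g_t(y)-k\bigr).
\end{equation}
It consists of the affine part $u-My-(I-tM)k$ and of nonlinear terms. Each of these is $\eps^{j-1}$ or $t\eps^{j-1}$ times a $j$-linear expression in $y$ and $k$, with $j\geq2$. The next lemma carries out the cancellation of the poles by a form of defect correction \cite{Ste}.

\begin{lemma}\label{lem:cancel}
With $O(q^4)$ evaluations that obey the row sum condition, one can form, as rational linear combinations, the coefficients of polynomials $Y_i,K_i\in V[\sigma]$, $i=1,\dots,p$, such that
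\begin{itemize}
\item[(i)] $Y_i\equiv E+\sigma\sum_j\alpha_{ij}K_j\pmod{\sigma^p}$;
\item[(ii)] the polynomials $W_i(\sigma)=W(\vartheta_i\sigma,Y_i(\sigma),K_i(\sigma))$ vanish identically.
\end{itemize}
\end{lemma}

\begin{proof}
We start from $K_i=e$ and $Y_i=(1-\vartheta_i\sigma)e$, which satisfy (i). In round $r=0,\dots,q-1$ we add corrections that have mass $0$, lie in $\eps^rV[\sigma]$ and have degree at most
\[
d_r=p+r(p+2).
\]
Thus $K_i$ and $Y_i$ always have the masses $1$ and $1-\vartheta_i\sigma$. We assume that (i) holds and that $W_i\in\eps^rV[\sigma]$ before round $r$. We shall preserve (i) and achieve $W_i\in\eps^{r+1}V[\sigma]$.

\emph{Degree of the residual.} We claim that the coefficient of $\eps^r$ in $W_i$ has degree less than $d_r$. The affine part has degree at most $1<d_0$ if $r=0$, and at most $d_{r-1}+1<d_r$ otherwise. For every $\rho$, the coefficients of $\eps^\rho$ in $Y_i$ and $K_i$ have degree at most $d_\rho$, as they are not affected by rounds later than $\rho$. A $j$-linear term involves indices $\rho_1+\dots+\rho_j=r-j+1$ and so contributes degree at most
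\[
1+d_{\rho_1}+\dots+d_{\rho_j}=d_r+1-2(j-1)<d_r.
\]

\emph{Measuring the residual.} Fix $d_r$ distinct rational points in $[0,1]$. For each such point $\sigma$ and each $i$, put $t=\vartheta_i\sigma$ and form
\[
v=g_t(Y_i(\sigma))-K_i(\sigma).
\]
This evaluation is permitted, and $v$ has mass $0$. By \eqref{eq:W} we have $v\in\eps^rV$, and by \eqref{eq:Mtilde},
\[
v-t\widetilde M(v)\equiv(I-tM)v\equiv W_i(\sigma)\pmod{\eps^{r+1}}.
\]
Let $w_i$ be the polynomial of degree less than $d_r$ that interpolates the values $v-t\widetilde M(v)$. It has mass $0$ and lies in $\eps^rV[\sigma]$. By the degree bound, $w_i\equiv W_i\pmod{\eps^{r+1}}$ as polynomials. This part takes $2pd_r$ evaluations.

\emph{Removing the residual.} Define polynomials $\xi_i$ of degree less than $p$ and polynomials $\Delta_i$ by
\begin{equation}\label{eq:correction}
\Delta_i=w_i-\widetilde M(\xi_i),\qquad\xi_i\equiv\sigma\Bigl(\sum_j\alpha_{ij}\Delta_j-\vartheta_i\Delta_i\Bigr)\pmod{\sigma^p},
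\end{equation}
where $\widetilde M$ is applied to each coefficient. This recursion is explicit: the constant coefficients of the $\xi_i$ vanish, and their coefficients of $\sigma^{l+1}$ require only the coefficients of $\sigma^l$ in the $\Delta_j$. It takes at most $p^2$ evaluations. All coefficients have mass $0$ and lie in $\eps^rV$, and $\Delta_i$ has degree less than $d_r$. We update
\[
K_i\leftarrow K_i+\Delta_i,\qquad Y_i\leftarrow Y_i+\vartheta_i\sigma\Delta_i+\xi_i.
\]
These corrections have the required form, and they preserve (i) by the second relation in \eqref{eq:correction}. The nonlinear terms of $W_i$ change by multiples of $\eps^{r+1}$. The affine part changes by
\[
-M(\vartheta_i\sigma\Delta_i+\xi_i)-(I-\vartheta_i\sigma M)\Delta_i=-M\xi_i-\Delta_i\equiv-w_i\pmod{\eps^{r+1}}.
\]
Hence the new residual lies in $\eps^{r+1}V[\sigma]$.

After $q$ rounds (ii) holds, since $\eps^q=0$. The total number of evaluations is at most $2+\sum_{r<q}(2pd_r+p^2)=O(q^4)$.
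\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For small $\sigma>0$, apply one collocation step to \eqref{eq:g}, from the point $E(\sigma)$ at $t=\sigma$ to $t=0$. Its stages $\widehat k_i$ and its result satisfy
\[
\widehat k_i=g_{\vartheta_i\sigma}\Bigl(E(\sigma)+\sigma\sum_j\alpha_{ij}\widehat k_j\Bigr),\qquad E(\sigma)+\sigma\sum_i\beta_i\widehat k_i=X(\sigma)+O(\sigma^{p+1}).
\]
By Lemma~\ref{lem:cancel}(ii) we have $K_i(\sigma)=g_{\vartheta_i\sigma}(Y_i(\sigma))$. By Lemma~\ref{lem:cancel}(i), the $K_i(\sigma)$ thus satisfy the equations for the $\widehat k_i$ up to $O(\sigma^p)$. On bounded sets the right hand side of these equations has Lipschitz constant $O(\sigma)$, so $K_i(\sigma)=\widehat k_i+O(\sigma^p)$. It follows that the polynomial
\[
Z(\sigma)=E(\sigma)+\sigma\sum_i\beta_iK_i(\sigma)=\sum_lZ_l\sigma^l
\]
agrees with $X$ modulo $\sigma^{p+1}$. Lemma~\ref{lem:poly} now gives
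\[
Z_0+Z_1+\dots+Z_p=X(1)=F^{-1}(u).
\]
The left hand side is a rational linear combination of the stages, and we take it as $v^+$. No node or coefficient depends on the model or on $n$. The resulting explicit method solves every model of depth $q$ for which $I-tM$ is invertible on $[0,1]$, and Lemma~\ref{lem:model}(i) completes the proof.
\end{proof}

\begin{remark}
The value $e$ enters the proof only through its mass. If the row sum condition is dropped, one may take $e=0$ and sample $\sigma$ in $[0,\frac12]$. Then all nodes lie in $[\frac12,1]$, and the lower bound for the Hessian is needed only on the second half of the step. The estimate \eqref{eq:def} holds with $x(\lambda_0+h)$ understood as the solution of \eqref{eq:conserved} near $x_0$. Such a step may start at a degenerate minimizer, where \eqref{eq:ode} is not defined.
\end{remark}

Because of \eqref{eq:conserved}, local errors accumulate without an exponential factor.

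\begin{corollary}\label{cor:global}
Let $J_0,J_1\in C^{q+2}(\R^n)$ satisfy $\nabla^2J_i\succeq\kappa^{-1}I$, and let their derivatives of orders $2,\dots,q+2$ be bounded by $\kappa$. Let $\ell$ be the distance between their minimizers $x(0)$ and $x(1)$. Apply $m\geq1$ steps of length $h=1/m$ of the method of Theorem~\ref{thm:main}, starting from $x_0=x(0)$. There are $c,C'>0$, depending only on $q$ and $\kappa$, such that the iterates satisfy
\[
\max_{0\leq j\leq m}\|x_j-x(jh)\|\leq C'\ell\,(h\ell)^q\qquad\text{whenever }h\ell\leq c.
\]
\end{corollary}

\begin{proof}
We have $\|\nabla J_\lambda(x_0)\|\leq\kappa\ell$, and hence $\|x(\lambda)-x_0\|\leq\kappa^2\ell$. As long as $\|x_j-x(jh)\|\leq\ell$, the step from $x_j$ therefore has $\delta\leq5\kappa^3h\ell$. By \eqref{eq:conserved} and \eqref{eq:def}, for small $c$ it changes the residual $\nabla J_{jh}(x_j)$ by at most $\kappa C(5\kappa^3h\ell)^{q+1}$. The residual starts at zero, there are at most $1/h$ steps, and $\|x_j-x(jh)\|\leq\kappa\|\nabla J_{jh}(x_j)\|$. This gives the bound for the next iterate. For small $c$ the bound is at most $\ell$, which closes the induction.
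\end{proof}

An error $\tau\ell$ with $0<\tau<1$ thus requires $O(1+\ell\,\tau^{-1/q})$ steps. For a small Pareto set a single step suffices, even if the two Hessians are very different.

\section{Examples}\label{sec:examples}

\subsection{Pareto tracing for the convex quadratic benchmark}
The experiment in \cite[Section~4.1]{BDGK} applies RK4 with $h=0.05$ to objectives $J_i(x)=\frac12(x-\chi_i)^\top Q_i(x-\chi_i)$ on $\R^{100}$, from exact and from inexact initial values. By Corollary~\ref{cor:rk4} and \eqref{eq:conserved}, in exact arithmetic the iterate at a grid point $\lambda$ equals
\[
\bigl((1-\lambda)Q_0+\lambda Q_1\bigr)^{-1}\bigl((1-\lambda)Q_0\chi_0+\lambda Q_1\chi_1+\nabla J_{\lambda_0}(x_0)\bigr).
\]
The experiment therefore shows the effect of the initial error alone. One step in each direction would have produced the same end points.

The second order method considered in \cite{BDGK} is the explicit midpoint rule. For it, \eqref{eq:linear} gives
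\[
R(z)=1-\frac{z^2}{(1-z)(2-z)}.
\]
Letting $z\to1$ in the proof of Theorem~\ref{thm:one}, we see that its error on convex quadratic problems with $\|\chi_1-\chi_0\|=1$ is unbounded for every fixed $h$.

\subsection{A method of displacement order two}
For small $q$, and without the row sum condition, far fewer stages are needed than in Section~\ref{sec:high}.

\begin{proposition}\label{prop:four}
The explicit method with the Butcher tableau
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|cccc}
1&&&&\\
\frac12&\frac12&&&\\
0&1&0&&\\
1&-\frac12&1&-\frac12&\\ \hline
&-\frac32&2&-\frac12&1
\end{array}
\]
has displacement order two unconditionally.
\end{proposition}

\begin{proof}
In depth two, \eqref{eq:W} gives $W(t,tu,u)=\eps w_t$ with $w_t=t^2D_2[u,u]-2tF_2[u,u]$. Hence $g_t(tu)=u+\eps r_t$, where $(I-tM)r_t=w_t$. The stages are
\[
k_1=u,\qquad k_2=u+\eps r_{1/2},\qquad k_3=u+\eps r_1,\qquad k_4=u-\eps M\bigl(r_{1/2}-\tfrac12r_1\bigr).
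\]
Thus $v^+=u+\eps(2w_{1/2}-\frac12w_1)=u-\eps F_2[u,u]=F^{-1}(u)$, and Lemma~\ref{lem:model}(i) applies.
\end{proof}

As a test case, let $J_0(x)=\frac14x^2+\frac16x^3$ and $J_1(x)=\frac12x^2+\frac16x^3-\delta x$ with small $\delta>0$. The locally Pareto optimal branch runs from $x(0)=0$ to $x(1)=\sqrt{1+2\delta}-1$. We cross it in a single step, $h=1$. Expanding the stages in $\delta$ gives the following errors.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c}
\text{method}&x^+-x(1)\\ \hline
\text{explicit midpoint rule}&-\frac13\delta+O(\delta^2)\\
\text{RK4}&\frac{35}{486}\delta^2+O(\delta^3)\\
\text{Proposition~\ref{prop:four}}&-\frac76\delta^3+O(\delta^4)
\end{array}
\]

\section{Conclusion and Outlook}
A Runge-Kutta step for the tracing ODE can be accurate to any prescribed order in the displacement of the solution, whatever its length in $\lambda$. Order one is the same as exactness for convex quadratic objectives, and RK4 already attains it. Higher orders require negative weights, and with these they are all attained by explicit methods. The construction does not use that $F$ and $D$ come from gradients, so it applies to linear homotopies between systems of equations. It also applies to more than two criteria, since along a segment of preference vectors the weighted sum is that of a bi-criteria problem. For strictly convex quadratic objectives, the integration over a mesh of preference vectors proposed in \cite{BDGK} is therefore exact with RK4, and independent of the path taken through the mesh.

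Theorem~\ref{thm:main} describes what integration alone can achieve. We do not claim that its methods are competitive with Newton correctors when $\nabla J_\lambda$ is available, and we have not estimated the size of their coefficients or their sensitivity to rounding. By Proposition~\ref{prop:classical} and Theorem~\ref{thm:main}, the least number of stages of an explicit method of displacement order $q$ lies between $q$ and $O(q^4)$. Determining its growth remains open.

\begin{thebibliography}{99}
\bibitem{AG} E.~L. Allgower and K.~Georg. \emph{Introduction to Numerical Continuation Methods}. SIAM, 2003.
\bibitem{BHS} D.~J. Bates, J.~D. Hauenstein, and A.~J. Sommese. Efficient path tracking methods. \emph{Numer. Algorithms}, 58:451--459, 2011.
\bibitem{BDK} E.~Bergou, Y.~Diouane, and V.~Kungurtsev. Complexity iteration analysis for strongly convex multi-objective optimization using a Newton path-following procedure. arXiv:2004.02979, 2020.
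\bibitem{BC} C.~Bolley and M.~Crouzeix. Conservation de la positivit\'e lors de la discr\'etisation des probl\`emes d'\'evolution paraboliques. \emph{RAIRO Anal. Num\'er.}, 12:237--245, 1978.
\bibitem{BDGK} M.~Bolten, O.~T. Doganay, H.~Gottschalk, and K.~Klamroth. Tracing locally Pareto optimal points by numerical integration. arXiv:2004.10820, 2020.
\bibitem{But} J.~C. Butcher. Implicit Runge-Kutta processes. \emph{Math. Comp.}, 18:50--64, 1964.
\bibitem{CIZ} M.~P. Calvo, A.~Iserles, and A.~Zanna. Numerical solution of isospectral flows. \emph{Math. Comp.}, 66:1461--1486, 1997.
\bibitem{Coo} G.~J. Cooper. Stability of Runge-Kutta methods for trajectory problems. \emph{IMA J. Numer. Anal.}, 7:1--13, 1987.
\bibitem{HNW} E.~Hairer, S.~P. N{\o}rsett, and G.~Wanner. \emph{Solving Ordinary Differential Equations I}. Springer, second edition, 1993.
\bibitem{Hil} C.~Hillermeier. \emph{Nonlinear Multiobjective Optimization: A Generalized Homotopy Approach}. Birkh\"auser, 2001.
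\bibitem{HO} M.~Hochbruck and A.~Ostermann. Explicit exponential Runge-Kutta methods for semilinear parabolic problems. \emph{SIAM J. Numer. Anal.}, 43:1069--1090, 2005.
\bibitem{KSSZ} D.~I. Ketcheson, B.~Seibold, D.~Shirokoff, and D.~Zhou. DIRK schemes with high weak stage order. In \emph{Spectral and High Order Methods for Partial Differential Equations, ICOSAHOM 2018}. Springer, 2020.
\bibitem{LG} H.~Liu and P.~Grigas. New methods for parametric optimization via differential equations. arXiv:2306.08812, 2023.
\bibitem{She} Q.~Sheng. Solving linear partial differential equations by exponential splitting. \emph{IMA J. Numer. Anal.}, 9:199--212, 1989.
\bibitem{Ste} H.~J. Stetter. The defect correction principle and discretization methods. \emph{Numer. Math.}, 29:425--443, 1978.
\end{thebibliography}

\end{document}
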